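# Signed Recombination Weights and the Minimax Convergence Rate of the Scale-invariant $(\mu/\mu_w,\lambda)$-ES with $\mu\le\lambda/2$ for Large Population Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jebalia and Auger observed that the best convergence rate of an Evolution Strategy (ES) with equal recombination weights on spherical functions is linear in $\ln\lambda$. We determine how much can be gained with arbitrary real weights, in a fixed dimension $d\ge3$ as $\lambda\to\infty$. First, we construct weights, depending only on $d$ and $\lambda$, for which the scale-invariant $(\mu/\mu_w,\lambda)$-ES has a rate at least as good as
$$-\tfrac12\ln\lambda+(d-2)\ln\ln\lambda+O(\ln\ln\ln\lambda)$$
on every continuous scaling-invariant function with a unique minimizer. Under a Lipschitz condition, a comparison-based step-size rule does as well. Then, we prove lower bounds. On spherical functions, no weights and no step-size rule improve the coefficient $1/2$. For a fixed normalized step-size and $\mu\le\lambda/2$, both terms above are optimal in the worst case, even over convex functions, and central symmetry of the level sets halves the second term. In the same setting, the worst-case rate with nonnegative weights is at best $-\frac1d\ln\lambda+O(1)$, which is the rate without recombination.

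**Key-words:** Evolution Strategies, Log-linear Convergence, Negative Weights, Scaling-invariant Functions, Lower Bounds

## 1 Introduction

The $(\mu/\mu_w,\lambda)$ Evolution Strategy (ES) minimizes a function on $\mathbb R^d$ by drawing $\lambda$ Gaussian offspring around a parent $\mathbf X_n$ and moving to a weighted sum of the $\mu$ best ones. With the optimum at the origin, its speed is measured by the convergence rate $\lim_n\frac1n\ln|\mathbf X_n|$, which should be as negative as possible. When the offspring are evaluated in parallel, the dependence of this rate on $\lambda$ gives the return on additional processors.

For comparison-based algorithms on spherical functions, this return is at best of order $\ln\lambda$ for large $\lambda$ [2]. Jebalia and Auger [1] asked whether recombination reaches this order. For positive weights and spherical functions, they proved log-linear behavior under the scale-invariant step-size rule and showed that this rule is optimal. Their computations with equal weights display a rate linear in $\ln\lambda$ when $\mu$ is tuned, but not when $\mu=\lfloor\lambda/2\rfloor$. They leave open which coefficient of $\ln\lambda$ is attainable when the weights are tuned too, and whether the gain extends to other level sets.

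Negative weights have been analyzed in the limit $d\to\infty$, where they gain a factor of about two [3, 4]. For fixed $d$, the closest results concern the error after a single iteration. Keeping the best offspring gives an error of order $\lambda^{-1/d}$. Averaging gives $\lambda^{-1/2}$ for uniform samples on the sphere function [5], because the selected points are then centered on the optimum. On smooth functions with a nondegenerate minimum, the bound $\lambda^{-2/(d+2)}$ is obtained by averaging uniform samples [6], and also by weights that use function values and the sampling density [7]. On continuously differentiable scaling-invariant functions, step-size adaptive ESs with recombination behave log-linearly [9], but that result does not give the size of the rate. Convergence was recently proved on convex quadratics for a small learning rate and a large damping [10].

We show that one explicit choice of signed weights gives the coefficient $1/2$ on all continuous scaling-invariant functions with a unique minimizer, in every dimension $d\ge3$. It uses Gaussian samples, ranks only, and $\mu=\lfloor\lambda/2\rfloor$. The level sets need not be smooth, convex or symmetric, but unlike in [6, 7] they must be dilates of one another. We also show that, for a fixed normalized step-size and $\mu\le\lambda/2$, not knowing their shape costs $(d-2)\ln\ln\lambda$ in the rate, up to a smaller remainder.

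The construction cancels the bias of the selected points by extrapolation. That the Gaussian density biases these points was stressed in [11]. Cancelling a bias expansion with signed weights is an established idea in nearest-neighbor estimation [12, 13, 14], and we borrow it from there. Our contributions are its analysis for an ES, with an order of extrapolation that grows with $\lambda$, and matching lower bounds along the whole trajectory.

Section 2 defines the algorithm and the functions. Section 3 reduces one iteration to a bias and a noise level. Section 4 constructs the weights, and Section 5 states the lower bounds. Complete proofs are in the appendix.

**Preliminary Notations** Throughout, $d\ge3$ and $\lambda\ge2$. We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. The uniform probability on the unit sphere is $d\theta$. The positive constants $c,C,\lambda_0$ may change from line to line. They depend only on $d$ and on the parameters $\kappa,r_0,\sigma,L,\alpha$ appearing in the statement concerned. For $s\in\{1,2\}$ we set
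$$a=\frac{d-2}{s},\qquad \Lambda_s(\lambda)=-\tfrac12\ln\lambda+a\ln\ln\lambda .$$

## 2 Mathematical Formulation of the Isotropic $(\mu/\mu_w,\lambda)$-ES Minimizing Scaling-invariant Functions

For $\kappa\ge1$, let $\mathcal H^1_\kappa$ be the set of continuous functions $h$ on $\mathbb R^d$ such that
$$h(tx)=t\,h(x)\quad(t>0),\qquad \kappa^{-1}|x|\le h(x)\le\kappa|x| .$$
Let $\mathcal H^2_\kappa$ be the subset of even functions. We minimize $f=g\circ h$ with $g$ strictly increasing. Spherical functions correspond to $\kappa=1$.

A function is scaling-invariant if multiplying two points by the same positive scalar preserves their order. By [8, Theorem 3.1], every continuous scaling-invariant function whose unique minimizer is $0$ has the form $g\circ h$ with $h\in\mathcal H^1_\kappa$ for some $\kappa$. As only ranks are used, we may take $f=h$.

Let $(\mathbf N^i_n)$ be independent $\mathcal N(0,I_d)$ vectors, and let $\mathcal F_n$ be the history before iteration $n$. Let $\mathbf N_n^{i:\lambda}$ be the mutation giving the $i$th smallest value of $h(\mathbf X_n+\sigma_n\,\cdot)$. From a fixed $\mathbf X_0\neq0$,
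$$\mathbf X_{n+1}=\mathbf X_n+\sigma_n\sum_{i=1}^\mu w_i\mathbf N_n^{i:\lambda},\qquad w_i\in\mathbb R,\quad\sum_{i=1}^\mu w_i=1 . \tag{1}$$
This is the algorithm of [1] without the condition $w_i>0$. A step-size rule is any positive sequence $(\sigma_n)$ adapted to $(\mathcal F_n)$. The scale-invariant rule with normalized step-size $\sigma>0$ is $\sigma_n=\sigma|\mathbf X_n|$. We bound the upper and lower rates
$$\overline V=\limsup_n\tfrac1n\ln|\mathbf X_n|,\qquad \underline V=\liminf_n\tfrac1n\ln|\mathbf X_n| .$$

Put $z_n=\mathbf X_n/\sigma_n$ and $\mathbf Z_n=\mathbf X_{n+1}/\sigma_n$. By homogeneity, given $\mathcal F_n$ and $z_n=z$, the vector $\mathbf Z_n$ has the law of
$$\mathbf Z=\sum_{i=1}^\mu w_i\mathbf Y^{i:\lambda},$$
where the $\mathbf Y^{i:\lambda}$ are $\lambda$ independent copies of $\mathbf Y\sim\mathcal N(z,I_d)$ sorted by $h$.

## 3 Bias and Noise of One Iteration

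**Definition 1** *Let $F(t)=\mathbb P(h(\mathbf Y)\le t)$ and $m(t)=\mathbb E[\mathbf Y\mid h(\mathbf Y)=t]$. For $0\le u<1$, let $\tau(u)=F^{-1}(u^d)$ and $M(u)=m(\tau(u))$. With $u_i=(i/\lambda)^{1/d}$, the bias and the noise level are*
$$B(z)=\sum_{i=1}^\mu w_iM(u_i),\qquad \nu=\Big(\sum_{i=1}^\mu w_i^2u_i^2\Big)^{1/2}.$$

The noise level depends neither on $h$ nor on $z$. Since $\sum_{i\le\lambda}u_i^{-2}\le\lambda\int_0^1p^{-2/d}dp\le3\lambda$, the Cauchy–Schwarz inequality gives
$$1\le\sum_i|w_i|\le\sqrt{3\lambda}\;\nu . \tag{2}$$

**Proposition 1** *Let $h\in\mathcal H^1_\kappa$, $|z|\le r_0$ and $\mu\le\lambda/2$. For any weights:*

*(i) $\|\mathbf Z-B(z)\|_q\le Cq^2\nu$ for all $q\ge2$.*

*(ii) For every orthogonal projection $\Pi$ of rank at least two and every $\varepsilon>0$,*
$$\mathbb P\big(|\Pi\mathbf Z|\le\varepsilon(|\Pi B(z)|+\nu)\big)\le C\varepsilon^c .$$

Proof: see the appendix.

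**Summary of the proof** Given their $h$-values, the sorted offspring are independent. Hoeffding's inequality then bounds their fluctuations from above, and the Kolmogorov–Rogozin inequality bounds them from below. The fluctuations of the $h$-values are controlled by the Poincaré and Hardy inequalities.

Thus $|\mathbf Z|$ is of order $|B(z)|+\nu$, however irregular the weights are. In particular $\mathbf Z\ne0$ almost surely, so the scale-invariant rule is well defined.

## 4 Log-linear Convergence with Extrapolation Weights

The curve $M$ is unknown to the algorithm, but $M(0)=0$ is the optimum. Moreover, $M$ is analytic even when $h$ is only continuous. We therefore choose weights that extrapolate it to $u=0$.

**Definition 2** *For $s\in\{1,2\}$ and an integer $\ell\ge1$, let*
$$Q(v)=\sum_{n=0}^\ell(-1)^n\binom\ell n\frac{(\ell+a+1)_n}{(a+1)_n}\,v^{sn},\qquad K=(d-2)\binom{\ell+a}{\ell}^2,$$
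*where $(x)_n$ is the rising factorial. The extrapolation weights of type $s$ are given by $\mu=\lfloor\lambda/2\rfloor$, $\ell=\lceil\ln\lambda\,\ln\ln\lambda\rceil$ and*
$$w_i=K\int_{v_{i-1}}^{v_i}Q(v)\,v^{d-3}\,dv,\qquad v_i=(i/\mu)^{1/d}.$$

These weights sum to one by Lemma 2 in the appendix.

**Theorem 1** *Let $\sigma>0$ and $\lambda\ge\lambda_0$. With the extrapolation weights of type $s$, the scale-invariant ES satisfies, for every $h\in\mathcal H^s_\kappa$,*
$$\overline V\le\Lambda_s(\lambda)+C\ln\ln\ln\lambda\quad\text{a.s.}$$

Proof: see the appendix.

**Summary of the proof** The weights discretize a kernel that annihilates $v^s,\dots,v^{s\ell}$. By analyticity, the bias is then no larger than the order of the bound on $\nu$, which is $\ell^a/\sqrt\lambda$.

The scale-invariant rule requires the distance to the optimum. It can be replaced by a rule that only tests whether the best offspring is close to the parent. Let $\gamma=\ell^a(\ln\ln\lambda)^3/\sqrt\lambda$ and
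$$\sigma_{n+1}=\begin{cases}\gamma\,\sigma_n&\text{if }|\mathbf N_n^{1:\lambda}|\le2,\\ \sigma_n/\gamma&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 2** *Let $h\in\mathcal H^s_\kappa$ be $L$-Lipschitz and let $\lambda\ge\lambda_0$. With the extrapolation weights of type $s$ and the rule (3), for any $\mathbf X_0$ and $\sigma_0>0$,*
$$\overline V\le\Lambda_s(\lambda)+C\ln\ln\ln\lambda\quad\text{a.s.}$$

Proof: see the appendix.

**Summary of the proof** With high probability, an iteration started from $|z_n|\le1$ decreases the step-size and ends with $|z_{n+1}|\le1$. A potential function shows that the other iterations have frequency $O(1/\ln\lambda)$.

## 5 Lower Bounds on the Convergence Rate

We first show that the coefficient $1/2$ cannot be improved, even with weights adapted to the function.

**Theorem 3** *For any real weights, $\underline V\ge-\frac12\ln\lambda-C$ almost surely in each of the following cases:*

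*(i) $h$ is the Euclidean norm, $\mu\le\lambda$, and the step-size rule is arbitrary. Here $C$ depends only on $d$.*

*(ii) $h\in\mathcal H^1_\kappa$, $\mu\le\lambda/2$, and $\sigma_n=\sigma|\mathbf X_n|$. In this case, more precisely, $\underline V\ge\ln\nu-C$.*

Proof: see the appendix.

The main lower bound shows that the second term is necessary when the same weights must serve a whole class, however close to spherical that class is.

**Theorem 4** *Let $\sigma>0$, $\kappa>1$, $s\in\{1,2\}$ and $\lambda\ge\lambda_0$. For every $\mu\le\lambda/2$ and all real weights, there is a convex $h\in\mathcal H^s_\kappa$, smooth outside the origin, on which the scale-invariant ES satisfies*
$$\underline V\ge\Lambda_s(\lambda)-C\ln\ln\ln\lambda\quad\text{a.s.}$$

Proof: see the appendix.

**Summary of the proof** We deform the Euclidean ball by spherical harmonics. The resulting variations of $m$ approximately span the polynomials in $t^s$ of nearly logarithmic degree that vanish at $0$. Weights with a small noise level cannot cancel all of them, so one deformation creates a bias much larger than the noise. This bias may vanish in some directions, but the noise prevents the parent from staying near them.

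Finally, negative weights are indispensable.

**Theorem 5** *Let $0<\alpha<1$, and let $h$ be the homogeneous function for which $\{h\le1\}$ is the unit ball centered at $\alpha\mathrm e_1=(\alpha,0,\dots,0)$. For $\sigma>0$, $\mu\le\lambda/2$ and any nonnegative weights, the scale-invariant ES satisfies $\underline V\ge-\frac1d\ln\lambda-C$ almost surely.*

Proof: see the appendix.

This function belongs to $\mathcal H^1_\kappa$ for $\kappa=1/(1-\alpha)$. Conversely, for $\mu=1$, Proposition 1(i) gives $\|\mathbf Z\|_2\le C\lambda^{-1/d}$, and hence $\overline V\le-\frac1d\ln\lambda+C$ on all of $\mathcal H^1_\kappa$, as in the proof of Theorem 1. For fixed $d\ge3$, $\sigma>0$ and $\kappa>1$, the best worst-case rates over $\mu\le\lambda/2$ and the weights are therefore as follows.

| Weights | Class | Minimax rate |
|---|---|---|
| nonnegative | $\mathcal H^1_\kappa$ | $-\frac1d\ln\lambda+O(1)$ |
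| real | $\mathcal H^1_\kappa$ | $-\frac12\ln\lambda+(d-2)\ln\ln\lambda+O(\ln\ln\ln\lambda)$ |
| real | $\mathcal H^2_\kappa$ | $-\frac12\ln\lambda+\frac{d-2}2\ln\ln\lambda+O(\ln\ln\ln\lambda)$ |

## 6 Conclusion

Allowing negative weights in the algorithm of [1] multiplies its asymptotic worst-case speed on scaling-invariant functions by $d/2$, for a fixed normalized step-size and $\mu\le\lambda/2$. We have identified the first two terms of the resulting rate. On spherical functions, no weights and no step-size rule improve the first term.

These results are asymptotic in $\lambda$. Because of the second term, the gain in our bounds appears only when $\lambda$ is at least exponential in $d$. We have not proved that the second term remains necessary when $\mu>\lambda/2$ or under other step-size rules, and we have not determined the remainder.

## Appendix

### Useful Definitions and Preliminary Results

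Let $\varphi$ be the standard Gaussian density, $\omega$ the area of the unit sphere, and $\rho(\theta)=1/h(\theta)$. Write $\mathbf Y=t\rho(\theta)\theta$, so that $t=h(\mathbf Y)$. The pair $(t,\theta)$ has density $\omega t^{d-1}\rho^d\varphi(t\rho\theta-z)$. Hence ties have probability zero, and
$$m(t)=t\,\frac{\int\theta\,\rho^{d+1}\varphi(t\rho\theta-z)\,d\theta}{\int\rho^d\varphi(t\rho\theta-z)\,d\theta}. \tag{4}$$

We call $T_i=h(\mathbf Y^{i:\lambda})$ the levels. Given the levels, the $\mathbf Y^{i:\lambda}$ are independent, each with the law of $\mathbf Y$ given $h(\mathbf Y)=T_i$.

The variables $P_i=F(T_i)$ are uniform order statistics. With $p_i=i/\lambda$, the moments of the Beta law give, for integers $q\ge1$,
$$\|P_i\|_q\le qp_i,\quad \mathbb EP_i^{-2/d}\le Cu_i^{-2},\quad |\mathbb EP_i-p_i|\le\frac{p_i}i,\quad \mathbb E(P_i-p_i)^2\le\frac{2p_i^2}i. \tag{5}$$
Let $u_*=(3/4)^{1/d}$.

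**Lemma 1** *Let $h\in\mathcal H^s_\kappa$ and $|z|\le r_0$.*

*(a) $F'(t)\le Ct^{d-1}$, $\tau(u)\ge cu$ on $[0,1)$, and $\tau'\le C$ on $[0,u_*]$.*

*(b) $M(0)=0$ and $|M'|+|M''|\le C$ on $[0,u_*]$. For each $\ell$, there is an $\mathbb R^d$-valued polynomial $p$ of degree at most $\ell$ with $|M(u)-p(u^s)|\le Ce^{-c\ell}$ on $[0,u_*]$.*

*Proof.* We have $F(t)=t^dA(t)$ and $F'(t)=t^{d-1}D(t)$, where
$$A(t)=\int_{\{h\le1\}}\varphi(ty-z)\,dy,\qquad D(t)=\omega\int\rho^d\varphi(t\rho\theta-z)\,d\theta .$$
The functions $A$, $D$ and the numerator in (4) are entire in $t$. Uniformly in $h$ and $z$, they are bounded on each complex disc and on $\mathbb R$, and $A,D\ge c$ on each bounded real interval. This gives the first two claims of (a).

Let $U(t)=tA(t)^{1/d}$, so that $U'=DA^{1/d-1}/d$ and $\tau=U^{-1}$. Choose $t_*$ such that $\mathbb P(\kappa|\mathbf Y|\le t_*)\ge3/4$ whenever $|z|\le r_0$. Then $U(t_*)\ge u_*$. Also $U(-t_*)\le-u_*$, because changing the sign of $t$ in $A$ amounts to changing that of $z$.

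By Cauchy's estimates, the real parts of $A$, $D$ and $U'$ are at least $c$ on a convex complex neighborhood of $[-t_*,t_*]$ of uniform width. There $|U(t)-U(t')|\ge c|t-t'|$. So $U$ is injective, and its image contains a neighborhood of $[-u_*,u_*]$ of uniform width. On the latter, $\tau$ and $M=m\circ\tau$ are holomorphic and bounded by $C$. This bounds their derivatives.

The Chebyshev truncations of a function holomorphic and bounded in a fixed ellipse around an interval converge geometrically, with constants depending only on the ellipse and the bound [15, Theorem 8.2]. This proves (b) for $s=1$. If $h$ is even, then $A$ and $m$ are even and $U$ is odd. So $M$ is even, and its truncation of degree $2\ell$ is a polynomial in $u^2$. □

**Lemma 2** *For every $\ell\ge1$, we have $c\ell^{2a}\le K\le C\ell^{2a}$ and $|Q|\le1$ on $[0,1]$. The absolute values of the coefficients of $Q$ sum to at most $8^\ell$. For every polynomial $p$ of degree at most $\ell$,*
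$$K\int_0^1Q(v)\,p(v^s)\,v^{d-3}dv=p(0).$$
*In particular, $\int_0^1Q^2v^{d-3}dv=1/K$.*

*Proof.* The estimate of $K$ follows from Stirling's formula. The coefficient bound follows from $(\ell+a+1)_n/(a+1)_n\le\binom{\ell+n}n\le4^\ell$.

With $x=v^s$, the polynomial $\binom{\ell+a}\ell Q$ is the Jacobi polynomial
$$P_\ell^{(a,0)}(1-2x)=\frac{x^{-a}}{\ell!}\frac{d^\ell}{dx^\ell}\big[x^{\ell+a}(1-x)^\ell\big].$$
Its modulus on $[0,1]$ is largest at $x=0$ [16, Theorem 7.32.1]. We have $v^{d-3}dv=x^{a-1}dx/s$. After $\ell$ integrations by parts, whose boundary terms vanish as $a>0$, the integral $\int_0^1P_\ell^{(a,0)}(1-2x)x^{n+a-1}dx$ is zero for $1\le n\le\ell$. For $n=0$ it equals $\int_0^1x^{a-1}(1-x)^\ell dx=1/\big(a\binom{\ell+a}\ell\big)$. □

**Lemma 3** *In this lemma, each inequality involving $\varepsilon$ holds for all $\varepsilon>0$.*

*(a) Let $\xi_i$ be independent random vectors in a plane, and let $a_i>0$. Suppose that $\xi_i$ falls in any given disc of radius $\varepsilon a_i$ with probability at most $\varepsilon$. Then $\sum\xi_i$ falls in any given disc of radius $\varepsilon(\sum a_i^2)^{1/2}$ with probability at most $C\sqrt\varepsilon$.*

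*(b) Let $b$ be a vector and $\eta>0$. If $\|\xi-b\|_2\le C\eta$ and $\mathbb P(|\xi|\le\varepsilon\eta)\le C\varepsilon^c$, then $\mathbb P(|\xi|\le\varepsilon(|b|+\eta))\le C'\varepsilon^{c'}$.*

*(c) If $R_n\ge0$ is $\mathcal F_{n+1}$-measurable and $\mathbb P(R_n\le\varepsilon\mid\mathcal F_n)\le C\varepsilon^c$, then $\liminf_n\frac1n\sum_{k<n}\ln R_k\ge-C'$ almost surely.*

*Here $C'$ and $c'>0$ depend only on $C$ and $c$.*

*Proof.* (a) For a real variable $\zeta$, let $\mathcal C(\zeta;l)$ be the largest probability of a closed interval of length $l$. The Kolmogorov–Rogozin inequality [17] states that, for independent $\zeta_i$ and $0<l_i\le l$,
$$\mathcal C\Big(\sum\zeta_i;l\Big)\le Cl\Big(\sum l_i^2\big(1-\mathcal C(\zeta_i;l_i)\big)\Big)^{-1/2}.$$
Normalize $\sum a_i^2=1$ and put $x=\max a_i$. A square of side $a_i/2$ has probability at most $1/2$ for $\xi_i$. So one of the two coordinates of $\xi_i$ satisfies $\mathcal C(\cdot\,;a_i/2)\le3/4$. The same coordinate works for a set of indices carrying at least half of $\sum a_i^2$.

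Taking $l=2\varepsilon+x$, a disc of radius $\varepsilon$ has probability at most $C(\varepsilon+x)$ for the sum. Conditioning on all terms except one with $a_i=x$, it also has probability at most $\varepsilon/x$. For $\varepsilon\le1$, one of these bounds is at most $C\sqrt\varepsilon$.

(b) We may assume $\varepsilon\le1/4$. If $|b|\le\eta/\sqrt\varepsilon$, the event implies $|\xi|\le2\sqrt\varepsilon\,\eta$. Otherwise it implies $|\xi-b|\ge|b|/2\ge\eta/(2\sqrt\varepsilon)$, and Chebyshev's inequality applies.

(c) The negative parts of $\ln R_n$ have bounded conditional second moments. Apply the strong law for martingale differences to them. □

### Proof of Proposition 1

At least half of the offspring have a level at least $T_\mu$. Therefore $\mathbb E\Phi(T_\mu)\le2\,\mathbb E\Phi(\kappa|\mathbf Y|)$ for every increasing $\Phi\ge0$. In particular,
$$\mathbb Ee^{cT_\mu^2}\le C,\qquad\|T_\mu\|_q\le C\sqrt q . \tag{6}$$

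**Proof of (i)** It suffices to treat powers of two $q$. The event $E=\{P_\mu>3/4\}$ has probability at most $e^{-\lambda/8}$ by Hoeffding's inequality. So
$$\|T_\mu1_E\|_q\le C\sqrt q\,e^{-\lambda/(16q)}\le Cq/\sqrt\lambda . \tag{7}$$
Outside $E$, Lemma 1 gives $T_i\le CP_i^{1/d}$ for $i\le\mu$. Since $u_i\ge\lambda^{-1/2}$, (5) and (7) yield $\|T_i\|_q\le Cqu_i$.

Let $G(p)=M(\min(p,3/4)^{1/d})$ and $\Xi=\sum w_iG(P_i)$. We bound the four terms of
$$\mathbf Z-B=\sum w_i\big(\mathbf Y^{i:\lambda}-m(T_i)\big)+\sum w_i\big(m(T_i)-G(P_i)\big)+(\Xi-\mathbb E\Xi)+(\mathbb E\Xi-B).$$

*First term.* Given the levels, the summands are independent, centered and bounded by $2\kappa|w_i|T_i$. By Hoeffding's inequality in each coordinate, the conditional $L^q$ norm is at most $C\sqrt q\,(\sum w_i^2T_i^2)^{1/2}$. By Minkowski's inequality, the $L^q$ norm is at most $Cq^{3/2}\nu$.

*Second term.* It is bounded by $2\kappa T_\mu1_E\sum|w_i|$. By (2) and (7), its norm is at most $Cq\nu$.

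*Third term.* Represent $P_i=\exp(-\sum_{k=i}^\lambda E_k/k)$ with independent standard exponential variables $E_k$. Since $|pG'(p)|\le Cp^{1/d}$,
$$\Big|\frac{\partial\Xi}{\partial E_k}\Big|\le\frac Ck\sum_{i\le\min(k,\mu)}|w_i|P_i^{1/d}.$$
Hardy's inequality $\sum_k(\frac1k\sum_{i\le k}x_i)^2\le4\sum x_i^2$ and (5) give $\|\nabla\Xi\|_q\le Cq\nu$.

Functions of independent standard exponential variables satisfy the Poincaré inequality $\operatorname{Var}\zeta\le4\,\mathbb E|\nabla\zeta|^2$ [18, Sections 4.3–4.4]. Let $\zeta$ be a coordinate of $\Xi-\mathbb E\Xi$, so that $\|\zeta\|_2\le2\|\nabla\zeta\|_2$. For $q\ge4$, applying the inequality to $|\zeta|^{q/2}$ and using Hölder's inequality gives
$$\|\zeta\|_q^2\le\|\zeta\|_{q/2}^2+q^2\|\nabla\zeta\|_q^2 .$$
By induction, $\|\zeta\|_q\le2q\|\nabla\zeta\|_q\le Cq^2\nu$.

*Fourth term.* For $i\le\mu$ and $p\in[0,1]$,
$$|G(p)-G(p_i)-G'(p_i)(p-p_i)|\le Cu_i(p/p_i-1)^2 .$$
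When $|p/p_i-1|\le1/2$, this is Taylor's formula with $|G''(p)|\le Cp^{1/d-2}$. Otherwise it follows from $|G(p)|+|pG'(p)|\le Cp^{1/d}$. By (5), $|\mathbb E\Xi-B|\le C\sum|w_i|u_i/i\le C\nu$. □

**Proof of (ii)** By (i) and Lemma 3(b), it suffices to prove $\mathbb P(|\Pi\mathbf Z|\le\varepsilon\nu)\le C\varepsilon^c$. For this we may assume that $\Pi$ has rank two.

Given the levels, the direction of each $\mathbf Y^{i:\lambda}$ with $i\le\mu$ has density at most $H=Ce^{CT_\mu^2}$ with respect to $d\theta$. A disc of radius $x$ in the range of $\Pi$ lies in a strip $\{y:|y\cdot v|\le x\}$, where $v$ is a unit vector of that plane orthogonal to the center of the disc. Under $d\theta$, the variable $\theta\cdot v$ has a bounded density. So, for $w_i\ne0$, the vector $w_i\Pi\mathbf Y^{i:\lambda}$ falls in the disc with conditional probability at most $CHx/(|w_i|T_i)$.

With $\tilde\nu^2=\sum w_i^2T_i^2$, Lemma 3(a) gives, for any $0<c\le1/2$,
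$$\mathbb P(|\Pi\mathbf Z|\le\varepsilon\nu)\le\mathbb E\min\big(1,C(\varepsilon H\nu/\tilde\nu)^{1/2}\big)\le C\varepsilon^c\,\mathbb E(H\nu/\tilde\nu)^c .$$
By (6), $\mathbb EH^{2c}\le C$ for small $c$. By Jensen's inequality, Lemma 1(a) and (5),
$$\mathbb E\frac{\nu^2}{\tilde\nu^2}\le\sum_i\frac{w_i^2u_i^2}{\nu^2}\,\mathbb E\frac{u_i^2}{T_i^2}\le C .$$
The Cauchy–Schwarz inequality completes the proof. □

### Proof of Theorem 1

Let $k(v)=KQ(v)v^{d-3}$, $I_i=[v_{i-1},v_i]$ and $\bar w_i=\int_{I_i}|k|$. We have $v_i^2\int_{I_i}v^{d-3}dv\le v_i^d-v_{i-1}^d=1/\mu$. Since $u_i=u_\mu v_i\le v_i$, the Cauchy–Schwarz inequality and Lemma 2 give
$$\nu^2\le\sum_iv_i^2\bar w_i^2\le\frac{K^2}\mu\int_0^1Q^2v^{d-3}dv=\frac K\mu .$$
As $M$ is Lipschitz and $v_i-v_{i-1}\le v_i/i$,
$$\Big|B(z)-\int_0^1k(v)M(u_\mu v)\,dv\Big|\le C\sum_i\frac{v_i\bar w_i}i\le C\sqrt{K/\mu}.$$

In the integral, replace $M(u)$ by the approximation $p(u^s)$ of Lemma 1(b). The error is at most $CKe^{-c\ell}$. By Lemma 2, the new integral is $p(0)$, and $|p(0)|\le Ce^{-c\ell}$ because $M(0)=0$. For $\lambda\ge\lambda_0$ we have $Ke^{-c\ell}\le1/\lambda$. Proposition 1(i) now yields
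$$\|\mathbf Z\|_q\le Cq^2\ell^a/\sqrt\lambda\qquad(|z|\le r_0,\ q\ge2). \tag{8}$$

With $r_0=1/\sigma$ and $q=2$, this gives $\mathbb E|\mathbf X_n|^2\le(C\ell^{2a}/\lambda)^n|\mathbf X_0|^2$. By Markov's inequality and the Borel–Cantelli lemma, $\overline V\le-\frac12\ln\lambda+a\ln\ell+C$. □

### Proof of Theorem 2

Let $\mathbf S_n=\mathbf Z_n-z_n$. By (2) and the bound on $\nu$ above, $|\mathbf S_n|\le C\ell^a\max_i|\mathbf N_n^i|$. So $\mathbb E[|\mathbf S_n|^2\mid\mathcal F_n]\le C\ell^{2a}\ln\lambda$. Call iteration $n$ *good* in the following cases:

1. $|z_n|\le1$, $|\mathbf Z_n|\le\gamma$, and the step-size decreases;
2. $1<|z_n|\le3$ and $|\mathbf Z_n|\le\gamma$;
3. $|z_n|>3$, $|\mathbf S_n|\le\lambda^{1/8}$, and the step-size increases.

Call it *bad* otherwise.

**Step 1: Bad iterations have conditional probability at most $2/\ln^2\lambda$.** If $|z_n|\le3$, then (8) with $q=2\ln\ln\lambda$ gives $e\|\mathbf Z\|_q\le\gamma$ for large $\lambda$. So $|\mathbf Z_n|>\gamma$ has probability at most $e^{-q}=1/\ln^2\lambda$. The event $|\mathbf S_n|>\lambda^{1/8}$ has probability at most $\lambda^{-1/4+o(1)}$.

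If $|z_n|\le1$, some offspring has level at most $1/\kappa$, except with probability $e^{-c\lambda}$. Then $|\mathbf Y^{1:\lambda}|\le1$, and the step-size decreases.

If $|z_n|>3$, let $y$ minimize $h$ on the closed ball of center $z_n$ and radius $2$. Then $|y|>1$ and $h(y-\hat y)\le h(y)-1/\kappa$. All points within distance $1/(2\kappa L)$ of $y-\hat y$ are therefore better than $y$. As $|y-\hat y-z_n|\le3$, some offspring is such a point, except with probability $e^{-c\lambda}$. In that case the step-size increases.

**Step 2: Potential.** Let $W_n=\ln(\lambda|z_n|)$ if $|z_n|>1$, and $W_n=0$ otherwise. In cases 1 and 2 we have $|z_{n+1}|\le1$. In case 3,
$$|z_{n+1}|\le\gamma(1+\lambda^{1/8})|z_n|\le\lambda^{-1/4}|z_n| .$$
So $W$ stays at $0$ in case 1, and decreases by at least $\frac14\ln\lambda$ in cases 2 and 3.

In every iteration, $W_{n+1}-W_n\le D_n:=\ln(\lambda/\gamma)+\ln(1+|\mathbf S_n|)$. The conditional $L^2$ norm of $D_n$ is at most $C\ln\lambda$. By Step 1, $\mathbb E[D_n1_{\{n\text{ bad}\}}\mid\mathcal F_n]\le C$. Let $J_n$ count the iterations before $n$ in cases 2 and 3. The strong law for martingale differences gives, almost surely,
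$$W_n+\tfrac14J_n\ln\lambda\le Cn+o(n).$$

The same law bounds the number of bad iterations by $2n/\ln^2\lambda+o(n)$. So the step-size has increased at most $Cn/\ln\lambda+o(n)$ times, and $\ln\sigma_n\le n\ln\gamma+Cn+o(n)$. Since $\ln|\mathbf X_n|\le\ln\sigma_n+W_n$, we get $\overline V\le\ln\gamma+C$. □

### Proof of Theorem 3

**Proof of (i)** Fix $z\ne0$. Given $|\mathbf Y|=t$, the direction $\theta$ has density proportional to $e^{y\theta\cdot\hat z}$, where $y=t|z|$. We need two facts about this law.

First, $x=1-\theta\cdot\hat z$ has density proportional to $(x(2-x))^{(d-3)/2}e^{-yx}$ on $[0,2]$. Its ratio to the Gamma density of shape $(d-1)/2$ and rate $y$ is nonincreasing. Hence $\mathbb E|\theta-\hat z|^2=2\,\mathbb Ex\le(d-1)/y$, and
$$\mathbb E|\theta-\mathbb E\theta|^2\le\min\big(1,(d-1)/y\big)\le d/(1+y).$$

Second, for a unit vector $v\perp z$, the variable $x=\theta\cdot v$ has density proportional to $(1-x^2)^{(d-3)/2}\Psi(y\sqrt{1-x^2})$. Here $\Psi$ is the Laplace transform of a symmetric law on $[-1,1]$, so $0\le\Psi'/\Psi\le1$ on $[0,\infty)$. The density is thus largest at $0$, and is at least $c$ times its maximum for $|x|\le1/(2\sqrt{1+y})$. It is therefore bounded by $C\sqrt{1+y}$.

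Put $\eta_i=T_i/\sqrt{1+T_i|z|}$, $\eta^2=\sum w_i^2\eta_i^2$ and $b=\mathbb E[\mathbf Z\mid\text{levels}]$. Condition on the levels and project onto a plane orthogonal to $z$. The second fact and the strip argument of Proposition 1(ii) allow us to apply Lemma 3(a) with $a_i=c|w_i|\eta_i$. The first fact then allows us to apply Lemma 3(b). We obtain
$$\mathbb P\big(|\mathbf Z|\le\varepsilon(|b|+\eta)\big)\le C\varepsilon^c .$$

By the Cauchy–Schwarz inequality, $|b-z|\le\eta\Gamma$, where
$$\Gamma^2=\sum_{i\le\lambda}\eta_i^{-2}\,\big|\mathbb E[\mathbf N^{i:\lambda}\mid\text{levels}]\big|^2 .$$
With $\mathbf N=\mathbf Y-z$, we have $|z|\le|\mathbf Y|+|\mathbf N|$, and so
$$\mathbb E\Gamma^2\le\lambda\,\mathbb E\Big[|\mathbf N|^2\Big(\frac1{|\mathbf Y|^2}+1+\frac{|\mathbf N|}{|\mathbf Y|}\Big)\Big]\le C\lambda .$$
The last bound is uniform in $z$, because $|x|^{-2}$ is locally integrable and $|x|^k\varphi(x)$ is bounded and integrable.

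Since $|z|\le(|b|+\eta)(1+\Gamma)$, separating the event $1+\Gamma>\sqrt{\lambda/\varepsilon}$ gives $\mathbb P(\sqrt\lambda\,|\mathbf Z|\le\varepsilon|z|)\le C\varepsilon^c$. Apply Lemma 3(c) with $R_n=\sqrt\lambda\,|\mathbf X_{n+1}|/|\mathbf X_n|$. □

**Proof of (ii)** We have $|\mathbf X_{n+1}|/|\mathbf X_n|=\sigma|\mathbf Z_n|$. Apply Proposition 1(ii) and Lemma 3(c) to $R_n=|\mathbf Z_n|/\nu$, and then use (2). □

### Proof of Theorem 4

In this proof, $Q$ and $K$ are taken with $\ell=\lfloor\ln\lambda/(\ln\ln\lambda)^2\rfloor$. Let $c_0\in(0,1]$ be a constant fixed in Step 2. If $\nu\ge c_0\ell^a/\sqrt\lambda$, the Euclidean norm has the required property by Theorem 3(ii). So we assume
$$\nu<c_0\ell^a/\sqrt\lambda,\qquad\text{and hence}\qquad\sum|w_i|\le2\ell^a . \tag{9}$$
Throughout, $|z|=r:=1/\sigma$. Let $F_0$ and $\tau_0$ be the functions of Definition 1 for the Euclidean norm. They do not depend on $\hat z$. Put $t_i=\tau_0(u_i)$ and $T=\tau_0(u_*)$.

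**Step 1: The bias of a deformed ball.** For $j\ge1$ and $0\le\delta\le1$, let
$$\psi_j(\theta)=\operatorname{Re}(\theta_1+\mathrm i\theta_2)^j,\qquad h_{j,\delta}(x)=|x|\,e^{-\delta\psi_j(\hat x)},$$
$$S_j(y)=\sum_{n\ge0}\frac{y^{2n}}{2^{2n+j}\,n!\,(d/2)_{n+j}}\qquad(j\ge0).$$
We have $\int e^{\theta\cdot x}d\theta=S_0(|x|)$. Applying $(\partial_1+\mathrm i\partial_2)^j$ gives
$$\int\psi_j(\theta)e^{\theta\cdot x}d\theta=\operatorname{Re}(x_1+\mathrm ix_2)^j\,S_j(|x|).$$
Let $\perp$ denote the component orthogonal to $z$, and let $\nabla\psi_j$ be the gradient on the sphere. Differentiating at $x=y\hat z$ gives
$$\int\theta_\perp\psi_j(\theta)e^{y\theta\cdot\hat z}d\theta=y^{j-1}S_j(y)\,\nabla\psi_j(\hat z). \tag{10}$$

Consider (4) with $\rho=e^{\delta\psi_j}$. On $[0,eT]\times[0,1]$, the function $m_\perp(t,\delta)$ has derivatives of order at most two bounded independently of $j$, because $|\psi_j|\le1$. It vanishes at $\delta=0$ by symmetry.

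Differentiating $\rho^{d+1}\varphi(t\rho\theta-z)$ in $\delta$ at $0$ multiplies it by $\psi_j(\theta)(d+1-t^2+t\theta\cdot z)$. By (10) and its derivative in $y$, we get $\partial_\delta m_\perp(t,0)=\chi_j(t)\nabla\psi_j(\hat z)$, where
$$\chi_j(t)=t\,y^{j-1}\,\frac{(d+j-t^2)S_j(y)+yS_j'(y)}{S_0(y)},\qquad y=rt .$$

The quantiles for $h_{j,\delta}$ satisfy $e^{-\delta}\tau_0\le\tau\le e^\delta\tau_0$. Hence $M(u_i)_\perp=\delta\chi_j(t_i)\nabla\psi_j(\hat z)+O(\delta^2)$. Now fix $\delta=\lambda^{-1/4}$, so that $\delta^2\sum|w_i|\le\sqrt3\,\nu$ by (2). We obtain
$$|B(z)|+\nu\ge c\,\delta\,|\beta_j|\,|\nabla\psi_j(\hat z)|,\qquad\beta_j:=\sum_iw_i\chi_j(t_i). \tag{11}$$

**Step 2: A polynomial that the weights do not cancel.** For $p\in[p_{i-1},p_i]$ and $i\le\mu$, Lemma 1(a) gives $|\tau_0(p^{1/d})-t_i|\le C\lambda^{-1/d}$. Markov's polynomial inequality gives $|Q'|\le8\ell^2$ on $[0,1]$. Therefore
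$$\sum_{i\le\mu}\frac{Q(t_i/T)^2}{u_i^2}\le2\lambda\int_0^TQ(t/T)^2F_0^{-2/d}\,dF_0+C\lambda^{1-2/d}\ell^4\le C\lambda\ell^{-2a}.$$
The last step uses Lemma 2 and the bound $F_0^{-2/d}F_0'\le Ct^{d-3}$ on $[0,T]$.

By the Cauchy–Schwarz inequality and (9), $|\sum w_iQ(t_i/T)|\le Cc_0$. Choose $c_0$ so that this is at most $1/2$. Since the weights sum to one,
$$\sum_iw_i\big(1-Q(t_i/T)\big)\ge\tfrac12 . \tag{12}$$

**Step 3: One deformation has a large bias.** Equip power series with the submultiplicative norm $\|\sum x_nt^n\|_*=\sum|x_n|(2T)^n$. The formula for $\chi_j$ gives
$$S_0(rt)\chi_j(t)=c_jt^j\big(1+g_j(t)\big),\qquad c_j=r^{j-1}(d+j)S_j(0)\ge(Cj)^{-j},$$
where $g_j$ is even and $g_j(0)=0$. For $n\ge1$, the coefficient of $y^{2n}$ in $S_j(y)/S_j(0)$ is at most $1/(j\,4^nn!)$. It follows that $\|g_j\|_*\le C/j$.

Consider the Banach space of series in $t^s$ with zero constant term and finite norm. Let $\mathcal G$ be the operator $t^j\mapsto t^jg_j$ on it. This operator raises the order of vanishing, and has norm at most $C/n$ on series vanishing to order $n$. Hence $\|\mathcal G^n\|\le C^n/n!$, and $I+\mathcal G$ has an inverse of norm at most $e^C$.

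Apply this inverse to $S_0(rt)(1-Q(t/T))$, whose norm is at most $C^\ell$ by Lemma 2. We obtain coefficients $\zeta_j$, indexed by the positive multiples of $s$, such that
$$1-Q(t/T)=\sum_j\frac{\zeta_j}{c_j}\chi_j(t)\quad\text{on }[0,T],\qquad\sum_j|\zeta_j|(2T)^j\le C^\ell .$$

On $[0,T]$ we have $|\chi_j|/c_j\le CT^j$. So there is $J\le C\ell$ for which the terms $j>J$ sum to at most $2^{-\ell}$ in absolute value. By (9) and (12), for large $\lambda$,
$$\sum_{j\le J}\frac{|\zeta_j|}{c_j}\,|\beta_j|\ge\frac14 .$$
On the other hand, $\sum_{j\le J}|\zeta_j|/c_j\le e^{C\ell\ln\ell}\le\lambda^{C/\ln\ln\lambda}$. Hence some multiple $j\le J$ of $s$ satisfies
$$|\beta_j|\ge\tfrac14\lambda^{-C/\ln\ln\lambda}. \tag{13}$$

Fix this $j$ and let $h=h_{j,\delta}$. For large $\lambda$, it belongs to $\mathcal H^s_\kappa$. On any great circle, $\psi_j$ is a trigonometric polynomial of degree at most $j$ bounded by $1$. So $|\psi_j''|\le j^2$ by Bernstein's inequality. On that circle $h+h''\ge h(1-\delta j^2)>0$ for large $\lambda$. Thus $h$ is convex on every plane through the origin, and so it is convex.

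**Step 4: The parent cannot avoid the bias.** Write $\theta_1+\mathrm i\theta_2=\varrho e^{\mathrm i\vartheta}$. Then
$$|\nabla\psi_j(\theta)|^2=j^2\varrho^{2j-2}\big(1-\varrho^2\cos^2j\vartheta\big).$$
If $n\pi/j$ is the multiple of $\pi/j$ nearest to $\vartheta$, then $\cos^2j\vartheta\le\cos^2(\vartheta-n\pi/j)$. So the last factor is at least the squared distance from $\theta$ to the line of angle $n\pi/j$ in the first coordinate plane. There are $j$ such lines, and all these distances are at most one. Consequently
$$|\nabla\psi_j(\theta)|\ge\prod_{k=1}^{2j-1}|\Pi_k\theta| . \tag{14}$$
Here $j-1$ of the $\Pi_k$ project onto the first coordinate plane, and the other $j$ project onto the orthogonal complements of the lines. All have rank at least two.

Put
$$\Delta_n=\ln|\mathbf Z_n|,\qquad R_n=\frac{|\mathbf Z_n|}{|B(z_n)|+\nu},\qquad R_{n,k}=\frac{|\Pi_k\mathbf Z_n|}\nu .$$
Since $\hat z_n=\mathbf Z_{n-1}/|\mathbf Z_{n-1}|$, inequalities (11) and (14) give, for $n\ge1$,
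$$\Delta_n+(2j-1)\Delta_{n-1}\ge\ln(c\delta|\beta_j|)+(2j-1)\ln\nu+\ln R_n+\sum_{k=1}^{2j-1}\ln R_{n-1,k}.$$
Sum over $1\le n\le N$. The left side becomes $2j\sum_{n<N}\Delta_n+\Delta_N-\Delta_0$. We have $\limsup\Delta_N/N\le0$ almost surely, because $\mathbb E|\mathbf Z_N|^2$ is bounded in $N$.

By Proposition 1(ii), Lemma 3(c) applies to each of the $2j$ sequences on the right, with the same constant. As $\ln|\mathbf X_N|=\ln|\mathbf X_0|+N\ln\sigma+\sum_{n<N}\Delta_n$, it follows that
$$\underline V\ge\ln\nu+\frac1{2j}\ln\frac{\delta|\beta_j|}\nu-C .$$
By (9) and (13), $\delta|\beta_j|/\nu\ge\lambda^{1/5}$ for large $\lambda$. With (2) and $j\le C\ell$, we get
$$\underline V\ge-\tfrac12\ln\lambda+c(\ln\ln\lambda)^2-C,$$
which exceeds $\Lambda_s(\lambda)$ for large $\lambda$. □

### Proof of Theorem 5

Write $\mathbf Y=t(\alpha\mathrm e_1+\theta)$ with $t=h(\mathbf Y)$ and $|\theta|=1$. Given $t$, the density of $\theta$ is proportional to
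$$(1+\alpha\theta_1)\exp\big(t\,\theta\cdot(z-t\alpha\mathrm e_1)\big).$$
For $|z|=1/\sigma$ and bounded $t$, it follows that $m(t)=\alpha(1+1/d)\,t\,\mathrm e_1+O(t^2)$.

Let $\Pi$ project onto $\mathrm e_1^\perp$. If $\Pi z\ne0$, let $v=\Pi z/|\Pi z|$. The density above is $e^{t|\Pi z|\theta\cdot v}$ times a function of $\theta_1$ that lies between $c$ and $C$. Reflecting in $v^\perp$ gives
$$v\cdot m(t)\ge ct\int(\theta\cdot v)\sinh(t|\Pi z|\,\theta\cdot v)\,d\theta\ge ct^2|\Pi z| .$$
Put $A_1=\sum w_iu_i$ and $A_2=\sum w_iu_i^2$. The weights are nonnegative and $cu_i\le\tau(u_i)\le Cu_i$. Hence, for constants $c_1,C_1>0$,
$$A_1\ge\lambda^{-1/d},\qquad|B(z)|\ge c_1A_1-C_1A_2,\qquad|\Pi B(z)|\ge cA_2|\Pi z| .$$

If $C_1A_2\le c_1A_1/2$, then $|B(z)|\ge c\lambda^{-1/d}$ whenever $|z|=1/\sigma$. The claim follows from Proposition 1(ii) and Lemma 3(c).

Otherwise $|\Pi B(z)|\ge c\lambda^{-1/d}|\Pi z|$. By Proposition 1(ii), $\Pi\mathbf X_n\ne0$ almost surely for $n\ge1$, and Lemma 3(c) applies to $R_n=\lambda^{1/d}|\Pi\mathbf X_{n+1}|/|\Pi\mathbf X_n|$. The claim follows because $|\mathbf X_n|\ge|\Pi\mathbf X_n|$. □
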